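# THE EXACT SIGNAL THRESHOLD FOR FEATURE SELECTION IN GAUSSIAN MIXTURES WITH UNKNOWN CORRELATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chang, Wang, Li and Xu (2018) proved that sparse k-means retains all relevant features of a centered Gaussian mixture whose noise has unit variances and arbitrary correlations, provided the signal is strong. We determine the weakest signal at which any method can identify these features in that model. Take $n$ samples, $p\to\infty$ features with $\ln p=o(n)$, $p^*\le p/2$ relevant features, and a fixed number $K$ of clusters with weights bounded below by a small constant. The minimax threshold for the between-cluster variance of a relevant feature is asymptotic to
$$\frac{2}{\sqrt n}\Big\{\sqrt{\ln p}+\sqrt{\ln\min\big(p^*,\,n^{(K-1)/(2K-1)}\big)}\Big\}.$$
Thus the usual $\sqrt{\ln p^*}$ cost of exact recovery saturates, at $p^*=n^{1/3}$ for two clusters. The upper bound runs an online learner across the features. A polynomial-time version attains the same formula with exponent $1/2$. For $p$ polynomial in $n$, a low-degree bound gives evidence that efficient methods cannot do better.

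*Key words and phrases:* High-dimensional data clustering, minimax lower bound, mistake bound, screening property, sharp threshold.

## 1. Introduction

When samples are clustered on many measurements, the groups often differ in only some of them. These are the *relevant features*, and the rest are *noise features*. Telling the two apart is harder than in supervised learning because the group labels are missing. Correlation adds a further difficulty, since features can move together without carrying any group structure.

Witten and Tibshirani (2010) select features by maximizing a weighted between-cluster sum of squares (BCSS). Chang et al. (2018) put an $\ell_\infty/\ell_0$ constraint on the weights, obtaining $\ell_0$-k-means. They analyzed both methods under a Gaussian mixture whose noise covariance is an arbitrary correlation matrix. Their guarantee for $\ell_0$-k-means needs $\ln p=o(n)$ and a between-cluster variance of at least $192p^{*2}\ln K$ in each relevant feature. It ensures that no relevant feature is lost, and they list exact selection as future work.

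Because the noise variances in this model are known, one can also threshold the sample variances, as Azizyan, Singh and Wasserman (2013) did for isotropic noise. A union bound shows that this *variance screening* is exact above $2(\sqrt{\ln p}+\sqrt{\ln p^*})/\sqrt n$. It makes no use of the fact that all relevant features share one partition. With independent noise that fact is very valuable: Jin, Ke and Wang (2017) showed, for two clusters and Hamming loss, that it can lower the required signal from about $n^{-1/2}$ to about $n^{-1}$.

In this paper, we determine how much the shared partition is worth when the correlations are unknown. It replaces $p^*$ in the bound for variance screening by $\min(p^*,n^{(K-1)/(2K-1)})$, and no method gains more. The lower bound holds even if all correlations are smaller than any prescribed constant. For the upper bound, we visit the features one at a time, guess whether each is relevant, and check the guess with a variance test. Only wrong guesses incur the full multiplicity cost, and the gap in BCSS between relevant and noise features limits their number.

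The closest earlier work is Verzelen and Arias-Castro (2017). For two clusters they found minimax detection rates under known and unknown covariance. They also obtained selection with a vanishing fraction of errors, under conditions on sparse eigenvalues and on the range of the signals. Fan et al. (2018) and Löffler, Wein and Bandeira (2022) studied computational barriers for sparse mixtures. These results, like the recovery boundary of Jin, Ke and Wang (2017), concern rates or exponents. Sharp thresholds of the form $\sqrt{2\ln p}+\sqrt{2\ln p^*}$ are known for sparse normal means (Butucea et al. (2018); Gao and Stoev (2020)). To our knowledge, neither the sharp constant for the present model nor its saturation was known.

Several tools are borrowed. The learner is the matrix form (Warmuth (2007)) of Winnow (Littlestone (1988)). Paying a statistical price only at a learner's mistakes has an analogue in private data analysis (Hardt and Rothblum (2010)). Our hard instances combine the covariance-matching device used by Verzelen and Arias-Castro (2017) with the Gauss–Hermite hidden directions of Diakonikolas, Kane and Stewart (2017). The search for non-Gaussian directions follows Blanchard et al. (2006). The role of $2K$ moments goes back to Lindsay (1989) and Wu and Yang (2020). The scale $(\text{dimension}/n)^{1/(2K)}$ in one of our steps also appears in the covariance estimation rates of Bui (2026).

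Section 2 describes the model, the procedure and the theorems. Section 3 compares the thresholds in several regimes, and Section 4 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Feature Selection under Unknown Correlation

### 2.1. Existing model and guarantees

**Data Generation Model:** The rows of $\mathbf X\in\mathbb R^{n\times p}$ are independent copies of
$$\mathbf x=(\mu_{z1},\dots,\mu_{zp})^\top+\boldsymbol\xi,\qquad \mathbb P(z=k)=\pi_k,\qquad \boldsymbol\xi\sim\mathcal N(0,\Sigma),\tag{2.1}$$
where $z\in\{1,\dots,K\}$ is independent of $\boldsymbol\xi$. As in Chang et al. (2018), $\sum_k\pi_k\mu_{kj}=0$ and $\Sigma_{jj}=1$ for all $j$. The parameters are otherwise unknown, and $\Sigma$ may be singular.

Let $\mathcal H$ be the $(K-1)$-dimensional space of centered functions of $z$, with inner product $\langle f,g\rangle_\pi=\sum_k\pi_kf(k)g(k)$. Feature $j$ has the mean profile $\mu_j\in\mathcal H$ given by $\mu_j(k)=\mu_{kj}$. The relevant set is $S=\{j:\mu_j\ne0\}$, and we put $w_j^*=1\{j\in S\}$. Let $\sigma_1$ and $\sigma_2$ be the smallest and largest values of $\|\mu_j\|_\pi^2$ on $S$.

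Chang et al. (2018, Theorem 4) show that $\ell_0$-k-means with $s$ selected features retains $S$ when $\ln p=o(n)$ and
$$p^{*2}\le s^2\le\frac{\sigma_1^2}{192\,\sigma_2\ln K}.\tag{2.2}$$
Since $\sigma_2\ge\sigma_1$, this forces $\sigma_1\ge192s^2\ln K$.

Let $\vartheta$ have the $K$-point Gauss–Hermite distribution. It is symmetric and shares its first $2K-1$ moments with $\mathcal N(0,1)$. Fix $K\ge2$, and fix $\pi_0>0$ no larger than the smallest weight of $\vartheta$. That weight is $1/2$ for $K=2$ and $1/6$ for $K=3$. Write $\mathcal P(p^*,\sigma)$ for the laws (2.1) with $\min_k\pi_k\ge\pi_0$, $|S|=p^*$ and $\sigma_1\ge\sigma$. Throughout,
$$n\to\infty,\qquad p\to\infty,\qquad \ln p=o(n),\qquad 1\le p^*\le p/2.\tag{2.3}$$

**Definition 1.** *A selector $\widehat S$ has the screening consistent property (SCP) at level $\sigma$ if $\mathbb P(S\subset\widehat S)\to1$ uniformly over $\mathcal P(p^*,\sigma)$. It is selection consistent at level $\sigma$ if $\mathbb P(\widehat S=S)\to1$ uniformly over this class.*

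The SCP is informative only with a bound $|\widehat S|\le s$. For $s=p^*$ the two properties coincide.

### 2.2. Guess-and-check selection

A *predictor* is a rule that guesses $w_j^*$ from a pilot sample and from labels supplied for features $1,\dots,j-1$. Its *oracle run* is the run in which the supplied labels are the true ones. Algorithm 1 turns a predictor into a selector.

---

**Algorithm 1** Guess-and-check selection

**Input:** $\mathbf X$, a predictor using $n_0$ pilot rows, a mistake budget $m\ge1$, and $\eta>0$.

**Output:** $\widehat S=\{j:\widehat w_j=1\}$.

1. Compute $V_j=\sum_ix_{ij}^2$ over the other $N=n-n_0$ rows.
2. Set $t(u)=N+2u\sqrt N+2u^2$ and
$$u_0=(1+\eta)\sqrt{\ln p},\qquad u_1=\sqrt{\ln(m\wedge p)}+\eta\sqrt{\ln p}.$$
3. For $j=1,\dots,p$, obtain the guess $g_j\in\{0,1\}$, set $\widehat w_j=1\{V_j>t(u_{g_j})\}$, and supply $\widehat w_j$ to the predictor.

---

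**Theorem 1.** *Fix $\eta>0$ and let $n_0=o(n)$. Suppose the oracle run makes at most $m$ mistakes with probability tending to one, uniformly over $\mathcal P(p^*,\sigma)$. Then Algorithm 1 is selection consistent at level $\sigma$ if*
$$\sigma\ge\frac2{\sqrt n}\Big\{(1+3\eta)\sqrt{\ln p}+\sqrt{\ln(p^*\wedge m)}\Big\}.\tag{2.4}$$

The choice $m=p$ gives variance screening. To do better, let $P$ project onto the span of the true cluster indicators in the pilot sample. For a pilot column $Y_j$, the quantity $Y_j^\top PY_j$ is the uncentered BCSS of feature $j$. It is large on $S$, small off $S$, and linear in the unknown matrix $P$, whose trace is at most $K$. Matrix Winnow learns rules of this kind with few mistakes.

---

**Algorithm 2** Matrix Winnow predictor

**Input:** A pilot matrix $\mathbf Y\in\mathbb R^{d\times p}$ with columns $Y_j$.

1. Set $A=0\in\mathbb R^{d\times d}$ and $v_j=Y_j/\|Y_j\|$.
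2. When feature $j$ is presented, guess $1$ if $v_j^\top2^Av_j\ge d$, and $0$ otherwise.
3. After a wrong guess, add $v_jv_j^\top$ to $A$ if the supplied label is $1$, and subtract it if the label is $0$.

---

### 2.3. Theory

Define
$$\sigma^*(\gamma)=\frac2{\sqrt n}\Big\{\sqrt{\ln p}+\sqrt{\ln(p^*\wedge n^\gamma)}\Big\},\qquad \gamma_K=\frac{K-1}{2K-1}.\tag{2.5}$$
In the following theorems, (2.3) holds and $\varepsilon\in(0,1)$ is fixed.

**Theorem 2.** *Run Algorithm 1 with the predictor of Algorithm 2, taking $n_0=d=\lceil144\sqrt{n\ln p}\rceil$, $m=\lceil\sqrt n\,\ln n\,\ln p\rceil$ and $\eta=\varepsilon/4$. It is selection consistent at level $(1+\varepsilon)\sigma^*(1/2)$.*

This procedure does not use $K$, $p^*$, $\sigma$ or $\Sigma$. It takes $O(np\ln p)$ arithmetic operations, plus one $d\times d$ matrix exponential per wrong guess. A slower predictor lowers the exponent.

**Theorem 3.** *There is a selector, depending only on $n$, $p$, $K$ and $\varepsilon$, that is selection consistent at level $(1+\varepsilon)\sigma^*(\gamma_K)$.*

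The idea is that many mistakes are themselves informative. The features on which Winnow errs must then span a visibly non-Gaussian direction. Joint cumulants with that direction expose further relevant features, and this can happen only a bounded number of times.

The next theorem is the matching lower bound. It covers screening as well as exact selection.

**Theorem 4.** *Fix $\rho\in(0,1)$. Let $s\ge p^*$ and $q=s-p^*+1$, and suppose $p/q\to\infty$. If*
$$\sigma\le(1-\varepsilon)\frac2{\sqrt n}\Big\{\sqrt{\ln(p/q)}+\sqrt{\ln(p^*\wedge n^{\gamma_K})}\Big\},\tag{2.6}$$
*then every selector with $|\widehat S|\le s$ satisfies $\inf_{\mathcal P(p^*,\sigma)}\mathbb P(S\subset\widehat S)\to0$. This remains true when the infimum is restricted to positive definite $\Sigma$ with $\max_{j\ne k}|\Sigma_{jk}|\le\rho$.*

Discarding outputs with more than $p^*$ elements does not change the probability of exact selection. Theorem 3 and the case $s=p^*$ of Theorem 4 therefore show that **$\sigma^*(\gamma_K)$ is the sharp minimax threshold for selection consistency.** It is also the sharp threshold for the SCP whenever $\ln(s-p^*+1)=o(\ln p)$.

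The hard instances come from a testing problem for a matrix $\mathbf Z\in\mathbb R^{n\times(m+1)}$. Under $\mathbb Q$, its entries are independent standard normals. Under $\overline{\mathbb P}$, we first draw a vector $a$ with independent uniform signs,
$$a_0=\pm\sqrt{\sigma/\rho},\qquad a_i=\pm\sqrt{\sigma/(1+\sigma)}\quad(1\le i\le m).\tag{2.7}$$
The rows are then drawn independently from the law $P_a$ of $a\vartheta+\mathcal N(0,I-aa^\top)$. The direction $a$ is undetectable when $n(m\sigma)^{2K}\ll m$. For $\sigma$ near $n^{-1/2}$ this reads $m\ll n^{\gamma_K}$, which explains the exponent. It stays hidden from polynomials of low degree almost up to $m=\sqrt n$.

**Theorem 5.** *Suppose also that $p\le n^{O(1)}$, and fix $\rho\in(0,1)$. In (2.7), take $\sigma=(1-\varepsilon)\sigma^*(1/2)$ and $m=p^*\wedge\lceil n^{(1-\varepsilon)/2}\rceil$.*

*(a) Any selector that is selection consistent at level $\sigma$ yields a randomized test of $\mathbb Q$ against $\overline{\mathbb P}$ whose two error probabilities tend to zero. The test uses one call to the selector and $O(np)$ further operations.*

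*(b) Uniformly over polynomials $f(\mathbf Z)$ of degree at most $n^{\varepsilon/4}$,*
$$|\mathbb E_{\overline{\mathbb P}}f-\mathbb E_{\mathbb Q}f|\le o(1)\,\mathrm{Var}_{\mathbb Q}(f)^{1/2}.$$

Bounds like (b) are commonly read as evidence that no polynomial-time test exists (Kunisky, Wein and Bandeira (2019)). On that reading, Theorem 2 is optimal among efficient selectors. Theorem 5 does not prove computational hardness.

## 3. Evaluation of the Thresholds

Each threshold above corresponds to a sample size $n\sim c\,\sigma^{-2}\ln p$. Table 1 lists $c$ for two clusters. The entries are asymptotic values computed from the formulas, not simulation results.

Table 1. The constant $c$ for exact selection when $K=2$.

| $p$ | $p^*$ | Variance screening bound | Theorem 2 | Minimax value |
|---|---|---|---|---|
| $n^2$ | $n^{1/4}$ | 7.33 | 7.33 | 7.33 |
| $n^2$ | $n^{1/2}$ | 9.00 | 9.00 | 7.93 |
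| $n^2$ | $n$ | 11.66 | 9.00 | 7.93 |
| $e^{\sqrt n}$ | $p/2$ | 16 | 4 | 4 |

When $p^*\le n^{\gamma_K}$, as in the first row, variance screening is minimax including the constant. No sparse clustering method can improve on it over this model. In the two middle rows the shared partition helps, and the minimax value lies below the polynomial-time bound. When $\ln n=o(\ln p)$, as in the last row, the threshold is $2\sqrt{\ln p/n}$ for every $p^*\le p/2$, and Theorem 2 attains it in polynomial time.

## 4. Conclusion and Future Work

We found the exact minimax threshold for feature selection in the model of Chang et al. (2018), for fixed $K$ and weights bounded below. With $s=p^*$, condition (2.2) can be replaced by $\sigma_1\ge(1+\varepsilon)\sigma^*(\gamma_K)$ if the method is changed, and no method permits a smaller constant. We do not claim that $\ell_0$-k-means itself reaches this level. Our upper bounds rely on the known noise variances that the model provides.

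Two questions remain. We do not know whether (2.6) is sharp when both $p^*$ and the slack $s-p^*$ are large powers of $p$. Also, our threshold is minimax over the cluster weights, and prescribed weights may give a smaller saturation exponent.

## Supplementary Materials

Write $\ell=\ln n$. Positive constants $c,C$ depend only on the fixed parameters, and $\widetilde O$ hides a factor $\ell^C$. Inequalities are asserted for large $n$, uniformly over the model. Case distinctions that depend on $n$ are handled along subsequences. We use the following standard facts.

**(F1)** (Birgé (2001), Lemma 8.1.) If $V\sim\chi^2_N(\lambda)$ and $u>0$, then each of the events
$$V\ge N+\lambda+2u\sqrt{N+2\lambda}+2u^2,\qquad V\le N+\lambda-2u\sqrt{N+2\lambda}$$
has probability at most $e^{-u^2}$. Also, $V$ is stochastically increasing in $\lambda$.

**(F2)** (Dembo and Zeitouni (1998), Theorem 3.7.1.) If $x\to\infty$ and $x=o(n)$, then $\mathbb P\{\pm(\chi_n^2-n)>2\sqrt{nx}\}=e^{-(1+o(1))x}$ for either sign.

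**(F3)** (Vershynin (2018), Theorem 4.6.1.) Take $d$ independent centered isotropic vectors in $\mathbb R^k$ with bounded sub-Gaussian norm. Their sample second-moment matrix has all eigenvalues in $[1/2,2]$ with probability at least $1-2e^{Ck-cd}$.

**(F4)** (Devroye, Györfi and Lugosi (1996), Theorem 12.5.) Suppose a class of sets cuts out at most $G$ subsets of any $d$ points. Then the empirical probabilities from $d$ samples are uniformly within $u$ of the true ones, with probability at least $1-8Ge^{-du^2/32}$.

### S1. Proof of Theorem 1

Condition on a pilot sample for which the oracle run makes at most $m$ mistakes. Its guesses $g_j^\circ$ are then fixed. It suffices to show that, with probability tending to one,
$$1\{V_j>t(u_{g_j^\circ})\}=w_j^*\quad\text{for every }j.\tag{S.1}$$
Indeed, on this event the actual run equals the oracle run, by induction on $j$.

At most $m\wedge p$ noise features have $g_j^\circ=1$. By (F1), the probability that a noise feature violates (S.1) is at most
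$$pe^{-u_0^2}+(m\wedge p)e^{-u_1^2}\le2p^{-\eta^2}.$$

For the relevant features, put
$$u_0'=\sqrt{\ln(p^*\wedge m)}+\eta\sqrt{\ln p},\qquad u_1'=\sqrt{\ln p^*}+\eta\sqrt{\ln p}.$$
Checking the cases $p^*\le m$ and $p^*>m$ gives $u_1+u_1'\le u_0+u_0'$.

With probability tending to one, each cluster $k$ contains at least $(1-N^{-1/4})N\pi_k$ of the $N$ main rows. Condition on such cluster labels. By (2.4), each $V_j$ with $j\in S$ is then noncentral chi-square with parameter at least
$$\lambda=2\sqrt N\,\big(u_0+u_0'+\tfrac12\eta\sqrt{\ln p}\big).$$
Since $\ln p=o(N)$, we have $\lambda=o(N)$ and $u_g^2=o(\sqrt{N\ln p})$. Hence
$$N+\lambda-2u_g'\sqrt{N+2\lambda}\ge t(u_g),\qquad g=0,1.$$
At most $p^*\wedge m$ relevant features have $g_j^\circ=0$. By (F1), the probability that a relevant feature violates (S.1) is at most
$$(p^*\wedge m)e^{-u_0'^2}+p^*e^{-u_1'^2}\le2p^{-\eta^2}.\qquad\square$$

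### S2. Proof of Theorem 2

The following is a Winnow mistake bound of the usual type. We prove it because we need a version in which the comparison matrix is constrained only on the mistakes.

**Lemma 1.** *Present any subsequence of the features to Algorithm 2, with true labels, and let $M$ be the set of mistakes. Suppose $U\succeq0$ satisfies $v_j^\top Uv_j\ge1$ on $M\cap S$ and $v_j^\top Uv_j\le1/4$ on $M\setminus S$. Then*
$$|M|\le5+6\,\mathrm{tr}(U)\log_2(2dp).$$

**Proof.** Let $m_+=|M\cap S|$ and $m_-=|M\setminus S|$. For a unit vector $v$, the Golden–Thompson inequality $\mathrm{tr}\,e^{A+B}\le\mathrm{tr}(e^Ae^B)$ gives
$$\mathrm{tr}\,2^{A+vv^\top}\le\mathrm{tr}\,2^A+v^\top2^Av,\qquad \mathrm{tr}\,2^{A-vv^\top}\le\mathrm{tr}\,2^A-\tfrac12v^\top2^Av.$$
Additions occur only when $v^\top2^Av<d$, and subtractions only when $v^\top2^Av\ge d$. The final matrix therefore satisfies
$$0<\mathrm{tr}\,2^A\le d(1+m_+-m_-/2).$$
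Thus $m_-\le2m_++2$ and $\lambda_{\max}(A)\le\log_2(2dp)$. Consequently
$$\tfrac12(m_+-1)\le m_+-\tfrac14m_-\le\mathrm{tr}(UA)\le\mathrm{tr}(U)\log_2(2dp).$$
The claim follows from $|M|\le3m_++2$. $\square$

Let $P$ project onto the span of the cluster indicators in the pilot sample, and let $\Xi_j$ be the noise part of $Y_j$. Note that $d=o(n)$ and $d/\ln p\to\infty$. By (F1) and a union bound, with probability tending to one,
$$\|P\Xi_j\|^2\le4\ln p,\qquad d/2\le\|(I-P)\Xi_j\|^2\le2d\qquad\text{for all }j.$$
With probability tending to one, each cluster $k$ also has at least $d\pi_k/2$ pilot rows.

On these events, a noise feature has $v_j^\top Pv_j\le8\ln p/d$. For a relevant feature, the mean part of $Y_j$ lies in the range of $P$. Its squared norm is at least $d\sigma/2\ge144\ln p$, because $\sigma\ge2\sqrt{\ln p/n}$. Hence $\|PY_j\|^2\ge100\ln p$ and
$$v_j^\top Pv_j\ge\frac{100\ln p}{100\ln p+2d}\ge\frac{32\ln p}{d}.$$
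Lemma 1 with $U=dP/(32\ln p)$ bounds the number of oracle mistakes by $C\sqrt{n/\ln p}\,\ln(np)\le m$.

If $p^*\le\sqrt n$, then $p^*\wedge m=p^*\wedge\sqrt n$. Otherwise $p>\sqrt n$, and $\ln m\le\frac12\ln n+O(\ln\ln p)$. In both cases (2.4) holds with $\eta=\varepsilon/4$, and Theorem 1 applies. $\square$

### S3. Proof of Theorem 3

Write $\kappa_r(X,Y)$ for the joint cumulant of one copy of $X$ and $r$ copies of $Y$. We regard elements of $\mathcal H$ as random variables through $z$. The next lemma shows that covariance between two such variables is always visible in a higher cumulant.

**Lemma 2.** *If $h,\theta\in\mathcal H$, $\|h\|_\pi=1$ and $\|\theta\|_\pi\le2$, then*
$$\max_{2\le r\le2K-1}|\kappa_r(h,\theta)|\ge c\,|\langle h,\theta\rangle_\pi|^{2K-1}.$$

**Proof.** Differentiating $\ln\mathbb Ee^{uh+t\theta}$ at $u=0$ gives
$$\mathbb E[he^{t\theta}]=\mathbb E[e^{t\theta}]\sum_{r\ge1}\kappa_r(h,\theta)\frac{t^r}{r!}.$$
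Comparing coefficients, we obtain for every polynomial $F$
$$\mathbb E[hF(\theta)]=\sum_{r\ge1}\frac{\kappa_r(h,\theta)}{r!}\,\mathbb EF^{(r)}(\theta).\tag{S.2}$$

Let $b=|\kappa_1(h,\theta)|=|\langle h,\theta\rangle_\pi|\le2$, and assume $b>0$. Put $\omega=\pi_0/16\le1/(16K)$ and $\theta_k=\theta(k)$. One of the $K$ intervals $(b\omega^{i+1},b\omega^i]$, $0\le i<K$, contains none of the $K-1$ distances $|\theta_k-\theta_1|$, $k\ge2$. Let $\Delta$ be its right endpoint. Call $k$ *near* if $|\theta_k-\theta_1|\le\omega\Delta$, and *far* if $|\theta_k-\theta_1|>\Delta$. Define
$$F(t)=(t-\theta_1)R(t),\qquad R(t)=\prod_{k\text{ far}}\Big(1-\frac{t-\theta_1}{\theta_k-\theta_1}\Big)^2.$$

The degree of $F$ is at most $2K-1$. At far points, $F=F'=0$. At near points, each ratio in the product has modulus at most $\omega$. There $7/8\le R\le2$, and
$$|F|\le2\omega b,\qquad F'\ge R\Big(1-\frac{2K\omega}{1-\omega}\Big)\ge\frac34.$$
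The index $1$ is near, so $b\,\mathbb EF'(\theta)\ge3\pi_0b/4$. Also $|\mathbb E[hF(\theta)]|\le\pi_0b/8$. The terms with $r\ge2$ in (S.2) thus have a sum of modulus at least $\pi_0b/2$.

Finally, $|\theta_k|\le2/\sqrt{\pi_0}$ and $b\omega^{K-1}\le\Delta\le2$. Hence $|F^{(r)}(\theta_k)|\le Cb^{-(2K-2)}$ for all $r$ and $k$, which proves the lemma. $\square$

If $\ln p>\ell^2$, then $\sigma^*(1/2)/\sigma^*(\gamma_K)\to1$, and Theorem 2 with $\varepsilon/2$ suffices. Assume from now on that $\ln p\le\ell^2$. Fix $\alpha\in(0,1/(6K))$ and set
$$\delta=n^{-1/(4K-2)},\qquad m_0=\lceil n^{\gamma_K+3\alpha}\rceil,\qquad T=\lceil1/\alpha\rceil,\qquad d=\lfloor n/\ell\rfloor.$$
We use the identities
$$\delta\sqrt n=n^{\gamma_K},\qquad \delta^{2K-1}=n^{-1/2},\qquad \delta^{2K}=n^{\gamma_K-1},$$
and the bound $\|\mu_j\|_\pi^2\ge n^{-1/2}$ on $S$. Define the tolerances $\tau_1=\ell^2\sqrt{m_0/d}$ and $\tau_2=n^{-1/2+\alpha}$.

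**The predictor.** The pilot sample consists of blocks $0,1,\dots,T$ of $d$ rows each, so its size is $o(n)$. Let $\mathbf Y$ be block $0$. Call $\beta\in\mathbb R^p$ *nearly normal* if the empirical distribution function of the entries of $\mathbf Y\beta$ is uniformly within $\tau_1$ of that of some $\mathcal N(0,v)$, $v\ge0$.

The predictor keeps a list $\mathcal L$ of vectors in $\mathbb R^p$, initially empty. It passes through the features once, in epochs $e=1,\dots,T$. Each epoch starts a new copy of Algorithm 2 on $\mathbf Y$ and proceeds as follows.

1. *Flag* the current feature $j$ if $|\widehat\kappa_r(x_j,\beta^\top\mathbf x)|>\tau_2$ for some $\beta\in\mathcal L$ and some $2\le r\le2K-1$. Here $\widehat\kappa_r$ is the cumulant of the empirical distribution of block $e$.
2. Guess $1$ for a flagged feature. Present an unflagged feature to Algorithm 2 and use its guess.
3. End the epoch when Algorithm 2 has made $m_0$ mistakes, on a set $M$ of features. Let $\mathbb R^M$ denote the vectors supported on $M$, and choose a subspace $W\subset\mathbb R^M$ of codimension at most $K-1$ that consists of nearly normal vectors.
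4. Append to $\mathcal L$ at most $K-1$ vectors $\beta_i\in\mathbb R^M$ such that the $\mathbf Y\beta_i/\sqrt d$ form an orthonormal basis of the orthogonal complement of $\mathbf YW$ in $\mathbf Y\mathbb R^M$.

Choices are made by a fixed measurable rule. If no $W$ exists, or if $T$ epochs are completed, all remaining guesses are $0$. We analyze the oracle run.

**Step 1: block $0$.** For $\beta\in\mathbb R^p$, put $\theta_\beta=\sum_j\beta_j\mu_j\in\mathcal H$ and $|\beta|^2=\mathbb E(\beta^\top\mathbf x)^2$. Then $\|\theta_\beta\|_\pi\le|\beta|$. Since the weights are at least $\pi_0$, the variable $\beta^\top\mathbf x$ has sub-Gaussian norm at most $C|\beta|$.

With probability tending to one, every $\beta$ with at most $m_0$ nonzero entries satisfies
$$\tfrac12|\beta|^2\le\frac{\|\mathbf Y\beta\|^2}{d}\le2|\beta|^2,\qquad \sup_t|\widehat F_\beta(t)-F_\beta(t)|\le\tau_1.\tag{S.3}$$
Here $F_\beta$ and $\widehat F_\beta$ are the true and empirical distribution functions of $\beta^\top\mathbf x$. For the first part, apply (F3) on each of at most $p^{m_0}$ supports, after whitening on the range of the covariance, and use $m_0\ln p=o(d)$. For the second, apply (F4) with $G\le p^{m_0}(d+1)^{m_0+1}$.

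Assume (S.3) from now on. The subspace $\{\beta\in\mathbb R^M:\theta_\beta=0\}$ is an admissible $W$, so a choice always exists. Every listed vector has $|\beta|^2\le2$.

We claim that every nearly normal $\beta$ with at most $m_0$ nonzero entries satisfies
$$\|\theta_\beta\|_\pi^2\le\tfrac12\delta n^\alpha|\beta|^2.\tag{S.4}$$
We may assume $|\beta|=1$ and $\theta_\beta\ne0$. Then $F_\beta$ is within $2\tau_1=o(1)$ of some $\mathcal N(0,v)$, and Chebyshev's inequality forces $v\le C$.

Integrate the difference of the two distribution functions against $rt^{r-1}$. Use the bound $2\tau_1$ on $|t|\le\ell$ and sub-Gaussian tails elsewhere. This shows that their moments up to order $2K$ differ by $\widetilde O(\tau_1)$. The cumulants of $\beta^\top\mathbf x$ of orders $3,\dots,2K$ are therefore $\widetilde O(\tau_1)$, and they equal those of $\theta_\beta$. Lemma 2 with $h=\theta_\beta/\|\theta_\beta\|_\pi$ gives
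$$\|\theta_\beta\|_\pi^{2K}=\widetilde O(\tau_1)=\widetilde O(\delta^Kn^{3\alpha/2}).$$
Since $3/(2K)<1$, this proves (S.4).

**Step 2: the flags.** The list used in epoch $e$ is determined by blocks $0,\dots,e-1$, so it is independent of block $e$. Condition on those blocks. The variables $x_j/(1+\|\mu_j\|_\pi)$ and $\beta^\top\mathbf x$, $\beta\in\mathcal L$, have bounded sub-Gaussian norms.

Truncate them at $\pm\ell^2$. This alters the block with probability at most $Cpd\,e^{-c\ell^4}$, and it changes mixed moments of order at most $2K$ by $O(e^{-c\ell^4})$. By Hoeffding's inequality, each truncated empirical moment has error at most $\ell^{4K+2}/\sqrt d$, except with probability $2e^{-\ell^4/2}$. There are $O(p)$ such moments, and $\ln p\le\ell^2$.

Cumulants are polynomials in the moments, and $\kappa_r$ is linear in its first argument. So with probability tending to one, in all epochs,
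$$|\widehat\kappa_r(x_j,\beta^\top\mathbf x)-\kappa_r(x_j,\beta^\top\mathbf x)|\le\tau_2(1+\|\mu_j\|_\pi)$$
for all $j$, all $\beta\in\mathcal L$ and $2\le r\le2K-1$. Assume this as well.

Adding an independent Gaussian vector does not change joint cumulants of order three or more. Thus $\kappa_r(x_j,\beta^\top\mathbf x)=\kappa_r(\mu_j,\theta_\beta)$ for $r\ge2$, whatever $\Sigma$ is. In particular, no noise feature is flagged.

Suppose $j\in S$ and $\langle\mu_j,\theta_\beta\rangle_\pi^2\ge\delta n^\alpha\|\mu_j\|_\pi^2$ for some listed $\beta$. Lemma 2 gives a cumulant of modulus at least $cn^{-1/4+3\alpha/2}\|\mu_j\|_\pi$. On the other hand,
$$\tau_2(2+\|\mu_j\|_\pi)\le3n^{-1/4+\alpha}\|\mu_j\|_\pi,$$
so $j$ is flagged. Hence every unflagged relevant feature satisfies
$$\langle\mu_j,\theta_\beta\rangle_\pi^2<\delta n^\alpha\|\mu_j\|_\pi^2\qquad\text{for all }\beta\in\mathcal L.\tag{S.5}$$

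**Step 3: a completed epoch finds a new direction.** We claim that the vectors $\beta_i$ appended after a completed epoch satisfy
$$\sum_i\langle\mu_j,\theta_{\beta_i}\rangle_\pi^2>\delta n^{2\alpha}\|\mu_j\|_\pi^2\qquad\text{for some }j\in M\cap S.\tag{S.6}$$

Define a linear map $H:\mathbb R^d\to\mathcal H$ by $H(\mathbf Y\beta/\sqrt d)=\theta_\beta$ for $\beta\in\mathbb R^M$, and by $H=0$ on $(\mathbf Y\mathbb R^M)^\perp$. It is well defined by (S.3). By (S.3) and (S.4), $\|Hu\|_\pi^2\le\delta n^\alpha\|u\|^2$ for $u\in\mathbf YW$. Therefore
$$\|H^*h\|^2\le\sum_i\langle h,\theta_{\beta_i}\rangle_\pi^2+\delta n^\alpha\|h\|_\pi^2\qquad(h\in\mathcal H).$$

Suppose (S.6) fails. Then $\|H^*\mu_j\|^2\le2\delta n^{2\alpha}\|\mu_j\|_\pi^2$ on $M\cap S$. Let $\Pi$ be the spectral projection of $HH^*$ for the eigenvalues at most $4\delta n^{2\alpha}$. It follows that $\|\Pi\mu_j\|_\pi^2\ge\|\mu_j\|_\pi^2/2$ on $M\cap S$.

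For $j\in M$ we have $Hv_j=\sqrt d\,\mu_j/\|Y_j\|$, which vanishes for noise features. For relevant features, (S.3) gives
$$\|\Pi Hv_j\|_\pi^2\ge\frac{\|\mu_j\|_\pi^2}{4(1+\|\mu_j\|_\pi^2)}\ge\frac1{8\sqrt n}.$$
So $U=8\sqrt n\,H^*\Pi H$ meets the conditions of Lemma 1, and
$$\mathrm{tr}(U)\le32K\sqrt n\,\delta n^{2\alpha}=32Kn^{\gamma_K+2\alpha}.$$
That lemma gives $m_0=\widetilde O(n^{\gamma_K+2\alpha})$, contradicting the definition of $m_0$. This proves (S.6).

**Step 4: few epochs are completed.** Consider the operator
$$B=\delta n^\alpha I+\sum_{\beta\in\mathcal L}\theta_\beta\otimes\theta_\beta$$
on $\mathcal H$. Initially $\det B\ge\delta^{K-1}\ge n^{-1/4}$. At all times $\det B\le(1+2KT)^K$, because $\delta n^\alpha\le1$ and $|\mathcal L|\le KT$.

Take a completed epoch and a feature $j$ as in (S.6). It was not flagged. By (S.5), before the list is extended,
$$\langle\mu_j,B\mu_j\rangle_\pi\le(1+KT)\delta n^\alpha\|\mu_j\|_\pi^2.$$
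For the updated operator $B'\succeq B$, the same quadratic form exceeds $\delta n^{2\alpha}\|\mu_j\|_\pi^2$. All eigenvalues of $B^{-1/2}B'B^{-1/2}$ are at least $1$, and one is at least $n^\alpha/(1+KT)$. The determinant grows by at least this factor.

Completing $T$ epochs would give $\det B\ge cn^{3/4}$, which is impossible. The oracle run therefore reaches the last feature within $T$ epochs. Flagged features cause no mistakes, so there are at most $m=Tm_0$ mistakes in total.

**Step 5: conclusion.** If $p^*\le n^{\gamma_K}$, then $p^*\wedge m=p^*$. Otherwise $\ln n\le3\ln p$, since $\gamma_K\ge1/3$, and
$$\sqrt{\ln m}\le\sqrt{\gamma_K\ln n}+\sqrt{10\alpha\ln p}.$$
Choose $\eta$ and $\alpha$ so that $3\eta+\sqrt{10\alpha}\le\varepsilon$. Then (2.4) holds, and Theorem 1 completes the proof. $\square$

### S4. Proof of Theorem 4

**Planting.** Let $1\le m\le p^*$, and let $\mathbf Z$ have columns $Z_0,\dots,Z_m$. Build $\mathbf X$ as follows, using independent vectors $G_j\sim\mathcal N(0,I_n)$.

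- For $j\le p^*-m$, column $j$ is $\sqrt\rho\,Z_0+\sqrt{1+\sigma-\rho}\,G_j$.
- The columns $\sqrt{1+\sigma}\,Z_i$, $1\le i\le m$, go to uniformly random distinct positions among the rest. Call this set of positions $J$.
- Each of the remaining $p-p^*$ columns is $G_j$.

Put $S=\{1,\dots,p^*-m\}\cup J$. In every application below, $m\sigma\to0$, so $\|a\|\to0$ in (2.7).

Under $\overline{\mathbb P}$, given $a$ and the positions, the rows of $\mathbf X$ follow (2.1). Each feature in $S$ has mean profile $\pm\sqrt\sigma\,\vartheta$. The noise variances of the two kinds of relevant features are
$$\rho(1-a_0^2)+1+\sigma-\rho=1,\qquad(1+\sigma)(1-a_i^2)=1.$$
The matrix $\Sigma$ is positive definite, with off-diagonal entries in $\{0,\pm\sigma,\rho-\sigma\}$. The law of $\mathbf X$ is thus a mixture over the restricted class in Theorem 4.

**Lemma 3.** *Let $L=\ln(p/q)\to\infty$, $0\le L'\le\ell$ and $\sigma=2(1-\varepsilon)(\sqrt L+\sqrt{L'})/\sqrt n$. Apply any selector with $|\widehat S|\le s$ to the planted matrix.*

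*(i) If $L'\le\varepsilon^2L/16$, then $\mathbb Q(S\subset\widehat S)\le Ce^{-cL}$.*

*(ii) If $\ln m\ge(1-\varepsilon)L'$, then $\mathbb Q(S\subset\widehat S)\to0$.*

**Proof.** Under $\mathbb Q$, the first $p^*-m$ columns are independent of $J$ and of the other columns. Given $J$, the other columns are independent, with law $\mathcal N(0,(1+\sigma)I_n)$ on $J$ and $\mathcal N(0,I_n)$ off $J$. Success requires covering $J$ with at most $m+q-1$ of them.

Let $V_j$ be the squared norm of column $j$. The posterior of $J$ is proportional to $\prod_{j\in J}\exp\{\sigma V_j/(2+2\sigma)\}$. The posterior probability of covering $J$ is therefore maximized by taking the largest $V_j$. Put
$$t=n+2(1-\varepsilon/2)\sqrt{nL}.$$
This optimal rule fails if at least $q$ noise columns have $V_j>t$ and some $j\in J$ has $V_j\le t$.

The number of noise columns above $t$ is binomial. By (F2), its mean is at least $(p/2)e^{-(1-\varepsilon/2)L}=qe^{\varepsilon L/2}/2$. By Chebyshev's inequality, it is below $q$ with probability at most $8e^{-\varepsilon L/2}$.

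For $j\in J$, the events $\{V_j\le t\}$ are independent, each with probability
$$\mathbb P\Big(\chi_n^2-n\le\frac{2\sqrt n}{1+\sigma}\Big\{\frac\varepsilon2\sqrt L-(1-\varepsilon)\sqrt{L'}\Big\}\Big).\tag{S.7}$$
If $L'\le\varepsilon^2L/16$, then (S.7) is at least $1-e^{-cL}$ by (F1). This proves (i), and also (ii) in that case. Otherwise $L'\to\infty$, and by (F2) the probability (S.7) is at least $\exp\{-(1+o(1))(1-\varepsilon)^2L'\}$. Under the hypothesis of (ii), its product with $m$ tends to infinity. $\square$

**The likelihood ratio.** Let $He_k$ be the probabilists' Hermite polynomials, and put $c_k=\mathbb E\,He_k(\vartheta)/\sqrt{k!}$. Then $c_k=0$ for odd $k$ and for $1\le k<2K$. Cramér's inequality $|He_k(t)|\le1.09\sqrt{k!}\,e^{t^2/4}$ gives $|c_k|\le C$. Hence
$$\phi(u)=\sum_{k\ge2K}c_k^2u^k\quad\text{satisfies}\quad0\le\phi(u)\le Cu^{2K}\quad\text{for }|u|\le1/2.$$

The density $\Lambda_a$ of $P_a$ with respect to $\mathcal N(0,I)$ is bounded, and
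$$\mathbb E_{P_a}e^{t^\top y-\|t\|^2/2}=\mathbb E\,e^{(t^\top a)\vartheta-(t^\top a)^2/2}.$$
Expanding both sides gives $\mathbb E_{P_a}He_\nu(y)=a^\nu\,\mathbb E\,He_{|\nu|}(\vartheta)$ for each multi-index $\nu$. So the degree-$k$ Hermite components of $\Lambda_a$ and $\Lambda_{a'}$ have inner product $c_k^2(a^\top a')^k$.

Let $\Lambda=d\overline{\mathbb P}/d\mathbb Q$, and let $u=a^\top a'$ for two independent draws from (2.7). By Parseval's identity,
$$\mathbb E_{\mathbb Q}\Lambda^2=\mathbb E\{1+\phi(u)\}^n\le\mathbb E\exp(Cnu^{2K}).\tag{S.8}$$
The variable $u$ is a weighted sum of independent signs. It satisfies $|u|\le2m\sigma/\rho$, and its variance is at most $v=2m\sigma^2/\rho^2$. By the Cauchy–Schwarz inequality,
$$\overline{\mathbb P}(S\subset\widehat S)^2\le\mathbb E_{\mathbb Q}\Lambda^2\cdot\mathbb Q(S\subset\widehat S).\tag{S.9}$$

**Conclusion.** The class $\mathcal P(p^*,\sigma)$ grows as $\sigma$ decreases, so we may assume equality in (2.6). Put $L=\ln(p/q)$ and $L'=\ln(p^*\wedge n^{\gamma_K})$.

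If $L>\ell^2$, take $m=1$. Then $\sigma\le4\sqrt{L/n}\to0$, so $n\sigma^{2K}=o(L)$. By (S.8), $\mathbb E_{\mathbb Q}\Lambda^2=e^{o(L)}$. Since $L'=o(L)$, Lemma 3(i) shows that (S.9) tends to zero.

If $L\le\ell^2$, take $m=p^*\wedge\lfloor n^{\gamma_K}/\ell^2\rfloor$. Then $\sigma\le4\ell/\sqrt n$, $m\sigma\to0$ and $\ln m\ge(1-\varepsilon)L'$. Put $\lambda=Cn(2m\sigma/\rho)^{2K-2}$, with $C$ from (S.8). We have
$$\lambda v=O(nm^{2K-1}\sigma^{2K})=O(\ell^{2-2K})\to0.$$
Since $\mathbb Ee^{tu}\le e^{t^2v/2}$ for all $t$,
$$\mathbb E_{\mathbb Q}\Lambda^2\le\mathbb Ee^{\lambda u^2}\le(1-2\lambda v)^{-1/2}\to1.$$
Lemma 3(ii) shows that (S.9) again tends to zero.

In both cases an average of the success probability over the restricted class tends to zero, and so does its infimum. $\square$

### S5. Proof of Theorem 5

Here $\sigma=O(\sqrt{\ell/n})$, so $m\sigma\to0$ and the construction of Section S4 applies.

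(a) Plant $\mathbf Z$, run the selector, and decide for $\overline{\mathbb P}$ if it returns the planted set $S$. Under $\overline{\mathbb P}$, this happens with probability tending to one. Under $\mathbb Q$, discard outputs with more than $p^*$ elements and apply Lemma 3(ii) with $q=1$ and $L'=\ln(p^*\wedge\sqrt n)$. The probability of returning $S$ then tends to zero.

(b) Let $D=\lfloor n^{\varepsilon/4}\rfloor$, and let $\Lambda_D$ be the projection of $\Lambda$ onto the polynomials of degree at most $D$ in $L^2(\mathbb Q)$. By the Cauchy–Schwarz inequality, it suffices to prove $\|\Lambda_D\|^2-1\to0$.

By the Hermite calculation above, $\|\Lambda_D\|^2$ is the expectation of the power series $\{1+\phi(u)\}^n$ truncated at degree $D$ in $u$. The series $\phi$ has only even powers, starts at degree $2K$, and has nonnegative coefficients. Khintchine's inequality gives $\mathbb Eu^{2r}\le(2rv)^r$. Hence
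$$\|\Lambda_D\|^2-1\le\sum_{1\le k\le D/(2K)}(Cn)^k\,\mathbb Eu^{2Kk}\le\sum_{k\ge1}\{Cn(Dv)^K\}^k.$$
Since $Dv=\widetilde O(n^{-1/2-\varepsilon/4})$ and $K\ge2$, the last sum tends to zero. $\square$
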